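# Positive semi-definite linear complementarity problems in $O(n^2L\log n)$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear complementarity problem with data $M$ and $q$ asks for nonnegative vectors $x,y\in R^n$ with $y=Mx+q$ and $x^\top y=0$. For integer data of size $L$ and positive semi-definite $M$, Kojima, Mizuno and Yoshise solved it in $O(n^3L)$ arithmetic operations. Later work brought the cost of linear programming, a special case, down to $n^{\omega+o(1)}$ operations per bit of accuracy, where $\omega$ is the matrix multiplication exponent. Under the assumptions of Kojima, Mizuno and Yoshise, we give a deterministic algorithm that finds an exact solution, or decides that there is none, in $O(n^2L\log n)$ arithmetic operations on integers of $O(L)$ bits. It uses neither fast matrix multiplication nor a floor operation. It traces the path of centers with low-precision matrices and stores many of their entries in one integer. The bound counts arithmetic operations at unit cost; it is not a bound on bit operations.

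*Key words:* Linear complementarity problem, arithmetic complexity, path of centers, rank-one update, Kronecker substitution.

## 1. Introduction

The linear complementarity problem (LCP) with data $M\in R^{n\times n}$ and $q\in R^n$ asks for a pair $(x,y)$ such that

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\qquad x^\top y=0. \tag{1.1}$$

The case of a positive semi-definite $M$ contains linear and convex quadratic programming [4]. Kojima, Mizuno and Yoshise [10] solved this case in $O(n^3L)$ arithmetic operations, where $L$ is the size of the input. They combined path following with the rank-one update technique of Karmarkar [9] and Gonzaga [6]. The later work relevant here falls into three groups.

1. *Algorithms based on fast matrix multiplication.* This line starts with Vaidya [20] and includes [2, 3, 8] for linear programs and [11] for more general convex programs. Its latest result, by Jiang, Kyng and Zöcklein [7], solves linear programs in expected time $n^{\omega+o(1)}$ per bit of accuracy. The bound $\omega\le9/4$ has recently been announced [16].
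2. *Algorithms whose operation count does not depend on $L$.* Li, Tang and Fang [12], improving a result of OpenAI, solve linear programs with $O(n)$ variables and constraints in $O(n^{50})$ operations.
3. *Algorithms for wider classes of matrices.* The recent method of Ma, Végh and Vladu [15] for sufficient matrices uses $O(\sqrt nL)$ linear solves when $M$ is positive semi-definite, as does [10].

Thus the best bound of the form $n^cL$ known to us is $n^{\omega+o(1)}L$, even for linear programs. This paper obtains $O(n^2L\log n)$ for the full class treated in [10].

We work under the hypotheses of [10].

**Assumptions.** (i) $n\ge2$.

(ii) $M$ and $q$ have integer entries.

(iii) $x^\top Mx\ge0$ for all $x\in R^n$. Symmetry is not required.

(iv) No row of $M$ is zero.

Logarithms are to base 2 unless written $\ln$. If $a_{ij}$ are the entries of $[M\ \ q]$, the size of the problem is

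$$L=\Big\lfloor\sum_{i,j}\log(1+|a_{ij}|)+\log n^2\Big\rfloor+1 .$$

Our bound holds with a parameter that can be much smaller. Put

$$H=\prod_{i=1}^n\Big(1+|q_i|+\sum_{j=1}^n|M_{ij}|\Big),\qquad \Lambda=\max\{n,\lceil\log H\rceil\}. \tag{1.2}$$

We have $H\le2^L$, and (iv) gives $n\le L$. Hence $\Lambda\le L$. This is our only use of (iv).

An *arithmetic operation* is an addition, subtraction, multiplication or comparison of two integers, or a division known to leave no remainder. Rational numbers are stored as pairs of integers. Rounding and bit manipulation are not available as single operations.

**Theorem 1.** *Under Assumptions (i)–(iii), a deterministic algorithm computes an exact solution of (1.1), or decides that none exists, in $O(n^2\Lambda\log n)$ arithmetic operations on integers of $O(\Lambda)$ bits. If (iv) also holds, this is $O(n^2L\log n)$ operations on integers of $O(L)$ bits.*

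The theorem improves [10] by a factor of order $n/\log n$, and the bound $n^{9/4}L$ by a factor of order $n^{1/4}/\log n$. It applies to linear and convex quadratic programs with integer data through their optimality conditions, with $n$ the total number of variables and constraints. If the entries are bounded by a polynomial in $n$, then $\Lambda=O(n\log n)$, and an exact solution costs $O(n^3\log^2n)$ operations. For linear programs, the bound of [12] becomes smaller than ours when $L$ is about $n^{48}$ or more.

The improvement is in the measure used in [10], where an operation on long numbers counts once. The length $O(L)$ is what [10] conjectured to suffice for its own iterates, and a solution may need that length. We claim no new bound on $\omega$ and no record for bit operations; see [5] for the bit complexity of interior point methods. Unlike the algorithm of [7], ours needs integer data.

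The method is as follows. Storing many short entries as the digits of one integer is a classical device, known as Kronecker substitution or binary segmentation [17]. With a floor operation and unrestricted lengths, it multiplies integer matrices in $O(n^2)$ steps [13]. In our model, however, every bit extracted from such an integer costs a comparison. A rank-one update of a matrix with $p$-bit entries then costs $O(np)$ operations, which is no gain at the usual precision $p=\Theta(L)$.

The main task is therefore to trace an exponentially ill-conditioned path while doing almost all updates with $p=O(\log n)$. We maintain a scaled inverse of the Newton matrix. We show that an error in it grows only polynomially with the change of scaling, independently of the conditioning of $M$. A copy with $p$ bits thus remains usable while the path parameter falls by a factor $2^{\Theta(p)}$. We keep $O(\log n)$ copies of increasing precision and refresh each from a more precise one.

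Several ingredients have earlier sources. The precision schedule is modeled on the fast continued fraction algorithm of Knuth and Schönhage [18]. The fixed-point equation of Section 2 is the LCP form of the equation used for linear programs in [7], where it is traced to the Chen–Harker–Kanzow–Smale smoothing function. Iterating it is the Peaceman–Rachford method [14]. The inequality behind Lemma 1 is standard [21], and our count of updates follows the idea of [6, 9, 10].

Section 2 describes the path-following scheme without regard to precision. Section 3 gives the finite-precision algorithm, and Section 4 proves its error bound. Section 5 counts operations. Section 6 reduces (1.1) to a problem with a known center and proves Theorem 1, using a recovery procedure given in the Appendix.

Throughout, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. Products, quotients and powers of vectors are taken coordinatewise.

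## 2. Tracing the path of centers by scaling

In Sections 2–5, $N\ge2$, $A$ is a positive semi-definite $N\times N$ matrix, and $b=e-Ae$. Put

$$\ell=\lceil\log(16N)\rceil,\qquad m=\lceil3\sqrt N\rceil .$$

The pair $(e,e)$ is a positive solution of $y=Ax+b$. By [10, Theorems A.1–A.3], it follows that for every $s>0$ there is a unique *center* $(x(s),y(s))>0$ with

$$y(s)=Ax(s)+b,\qquad x(s)y(s)=s^2e .$$

Let $z(s)=x(s)/s$. Then $y(s)=s/z(s)$ and $z(1)=e$.

**Lemma 1.** *Let $0<s'\le s$, $\sigma=s/s'$ and $\rho=z(s')/z(s)$.*

(a) *$(N\sigma)^{-1}\le\rho_i\le N\sigma$ for all $i$.*

(b) *If $\sigma\le1+1/m$, then $2/3\le\rho_i\le3/2$ for all $i$, and $\sum_i|\log\rho_i|\le2N/m$.*

**Proof.** Expand $(x(s)-x(s'))^\top(y(s)-y(s'))\ge0$ and divide by $ss'$. This gives

$$\sum_i(\rho_i+\rho_i^{-1}-2)\le N(\sigma+\sigma^{-1}-2).$$

The terms on the left are nonnegative, so $\rho_i+\rho_i^{-1}\le N\sigma-N+2\le N\sigma$. This proves (a).

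In case (b) the right side is at most $N/m^2\le1/9$. Since $(\ln\rho_i)^2\le\rho_i+\rho_i^{-1}-2$, we have $|\ln\rho_i|\le1/3$. The Cauchy–Schwarz inequality gives $\sum_i|\ln\rho_i|\le N/m$. Both claims follow. □

A *frame* is a pair $(d,s)$, where $s>0$ and each coordinate of $d\in R^N$ is an integer power of 2. Its *ratio vector* is $r=z(s)/d$. The frame is *centered* if $1/3\le r_i\le3$ for all $i$.

In the scaled variables $\xi=x/(sd)$ and $\eta=dy/s$, the equation $y=Ax+b$ becomes

$$\eta=\hat A\xi+\hat b,\qquad \hat A=DAD,\quad \hat b=Db/s,\quad D=\operatorname{diag}(d).$$

The matrix $\hat A$ is positive semi-definite, and the center becomes $(\xi,\eta)=(r,1/r)$. For $g>0$ and $G=\operatorname{diag}(g)$, define

$$K_{d,s}(g)=\begin{bmatrix}\hat A+G&\hat b\\0&1\end{bmatrix}^{-1}=\begin{bmatrix}(\hat A+G)^{-1}&-(\hat A+G)^{-1}\hat b\\0&1\end{bmatrix}. \tag{2.1}$$

Direct substitution shows that any two frames $(d,s)$ and $(d',s')$ satisfy

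$$K_{d',s'}(e)=U\,K_{d,s}\big((d/d')^2\big)\,V,\qquad U=\operatorname{diag}(d/d',\,s'/s),\quad V=\operatorname{diag}(d/d',\,s/s'). \tag{2.2}$$

Fix a frame. For $u\in R^N$, let $\xi(u)$ consist of the first $N$ coordinates of $K_{d,s}(e)(u,1)$, and let $\eta(u)=u-\xi(u)$. Then $(\xi(u),\eta(u))$ is the unique solution of $\eta=\hat A\xi+\hat b$, $\xi+\eta=u$. If $u$ changes by $\Delta u$, the corresponding changes satisfy $\Delta\xi^\top\Delta\eta\ge0$. Therefore

$$\|\Delta\xi\|,\ \ \|\Delta\eta\|,\ \ \|\Delta\xi-\Delta\eta\|\ \le\ \|\Delta u\|. \tag{2.3}$$

Define

$$\varphi(v)_i=\sqrt{4+\min\{v_i^2,25\}},\qquad \Theta(v)=\xi(\varphi(v))-\eta(\varphi(v))=2\xi(\varphi(v))-\varphi(v).$$

**Lemma 2.** *Suppose $1/5\le r_i\le5$ for all $i$, and let $v^*=r-1/r$. If $v^0=0$ and $\|v^{k+1}-\Theta(v^k)\|\le1/200$ for all $k$, then $\|v^{20\ell}-v^*\|\le1/10$.*

**Proof.** Since $|v_i^*|\le5$, we have $\varphi(v^*)=r+1/r$, and so $\Theta(v^*)=v^*$. The Lipschitz constant of $\varphi$ is $5/\sqrt{29}<0.93$. By (2.3), the same bound holds for $\Theta$. As $0.93^{20}<1/4$,

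$$\|v^{20\ell}-v^*\|\le 4^{-\ell}\cdot5\sqrt N+\frac1{200\cdot0.07}\le\frac1{10}.\qquad\square$$

Let $s_t=2^{-\ell t}$ and $d^0=e$. The frame $(d^0,s_0)$ is centered. Stage $t$ passes from $(d^t,s_t)$ to $(d^{t+1},s_{t+1})$ as follows.

**Algorithm 1** (stage $t$).

*Step 0:* Set $d=d^t$.

*Step 1:* Let $s$ run in decreasing order through the values $s_t2^{-k}(1-j/(2m))$, where $0\le k<\ell$ and $1\le j\le m$. For each value perform Steps 2 and 3.

*Step 2:* Compute $v=v^{20\ell}$ as in Lemma 2, in the frame $(d,s)$.

*Step 3:* For each $i$, double $d_i$ if $v_i>2$, and halve $d_i$ if $v_i<-2$.

*Step 4:* After the last value $s=s_{t+1}$, return $d^{t+1}=d$.

**Theorem 2.** *All frames $(d^t,s_t)$ are centered. Each stage makes at most $4N\ell$ changes of a coordinate of $d$. If $(d,s)$ occurs in stages $t,\dots,t+\tau-1$, then $d_i/d_i^t$ and $s/s_t$ lie in $[2^{-2\ell\tau},2^{2\ell\tau}]$. These bounds also hold for any initial part of a run.*

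**Proof.** Suppose the frame is centered before $s$ is lowered. Consecutive values of $s$ have ratio at most $1+1/m$. By Lemma 1(b), the new ratio vector lies in $[2/9,9/2]^N$, so Lemma 2 applies.

If $v_i>2$, then $r_i-1/r_i>1.9$. Hence $r_i>2$, and doubling $d_i$ moves $r_i$ into $(1,9/4]$. The case $v_i<-2$ is symmetric. If $|v_i|\le2$, then $|r_i-1/r_i|\le2.1$, and so $r_i\in[1/3,3]$. Thus the frame is centered after Step 3.

Consider $\Psi=\sum_i|\log r_i|$. It is less than $2N$ at the start of a stage. Each of the $\ell m$ reductions of $s$ raises it by at most $2N/m$, and each change of a coordinate lowers it by 1. So there are at most $2N+2N\ell\le4N\ell$ changes.

Finally, $1\le s_t/s\le2^{\ell\tau}$. By Lemma 1(a), $d_i/d_i^t$ and its reciprocal are at most $3\cdot\frac92\cdot N2^{\ell\tau}\le2^{2\ell\tau}$. □

## 3. The $O(N^2B\log N)$ algorithm

We now assume that $B\ge\ell$ is an integer and that

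$$2^BA\ \text{ is an integer matrix},\qquad \|A\|\le2^B. \tag{3.1}$$

Our goal is a positive solution of $y=Ax+b$ with $x^\top y\le2^{-B}$. Let $T\ge2$ be the least power of two with $\ell T\ge B$. Then $\ell T\le2B$. We run $T$ stages.

For a diagonal matrix $\Gamma$, put

$$\Phi_\Gamma(X)=(I+X\Gamma)^{-1}X$$

whenever the inverse exists. Write $\Gamma(g,g')=\operatorname{diag}(g'-g,\,0)$. In a fixed frame, (2.1) gives $K(g')=\Phi_{\Gamma(g,g')}(K(g))$. If $g'$ arises from $g$ by adding $\gamma$ to coordinate $i$, the Sherman–Morrison formula reads

$$\Phi_{\Gamma(g,g')}(X)=X-fh^\top,\qquad f=\frac{\gamma X_{\cdot i}}{1+\gamma X_{ii}},\quad h^\top=X_{i\cdot}\,. \tag{3.2}$$

Let $Q\ge2^{4\ell}$ be a power of two. A *rounded update* replaces $X$ by $X-\tilde f\tilde h^\top$, where $\tilde f$ and $\tilde h$ are $f$ and $h$ rounded down to multiples of $Q^{-40}$. Only these two vectors are rounded, not the matrix. We call $X$ a *$Q$-approximation* of $K$ if its entries are multiples of $Q^{-80}$ and $\|X-K\|\le Q^{-40}$. Rounded updates keep the entries multiples of $Q^{-80}$.

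**Theorem 3.** *Fix a centered frame, write $K(g)$ for its matrix (2.1), and let $\mathcal G=[1/Q,Q]^N$. Let $g^0\in\mathcal G$, and let $X_0$ be a $Q$-approximation of $K(g^0)$.*

(a) *$\|K(g)\|\le Q^3/2$ for all $g\in\mathcal G$.*

(b) *For every $g\in\mathcal G$, the matrix $\Phi_{\Gamma(g^0,g)}(X_0)$ is defined and lies within $Q^{-22}$ of $K(g)$.*

(c) *Let $g^1,\dots,g^J\in\mathcal G$ with $J\le Q/8$, where each vector differs from its predecessor in at most one coordinate. Then the corresponding rounded updates $X_1,\dots,X_J$ are defined, every vector $f$ in them has norm at most $2Q^8$, and $\|X_j-K(g^j)\|\le Q^{-22}$ for all $j$.*

The proof is in Section 4. Note that the bounds do not involve $\|\hat A\|$, which may be exponentially large. Put

$$Q_\tau=2^{4\ell\tau},\qquad K^t=K_{d^t,s_t}(e).$$

The algorithm uses Theorem 3 in three procedures.

**Executing a stage.** Let $Q=Q_1$, and start with a $Q$-approximation $X$ of $K^t$. Whenever Algorithm 1 changes a coordinate of $d$, apply the rounded update for the resulting change of $g=(d^t/d)^2$.

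Suppose all evaluations of $\Theta$ so far have met the accuracy required in Lemma 2. By Theorem 2, $g$ has stayed in $\mathcal G$, and there have been at most $4N\ell\le Q/8$ updates. Hence $X$ is within $Q^{-22}$ of $K_{d^t,s_t}(g)$. The matrices $U,V$ of (2.2), taken from $(d^t,s_t)$ to the current frame, have norm at most $Q^{1/2}$.

To evaluate $\Theta(v)$, round $\varphi(v)$ to a vector $\tilde\varphi$ of multiples of $Q^{-40}$. Round $V(\tilde\varphi,1)$ to a vector $p$ of such multiples. Return twice the first $N$ coordinates of $UXp$, minus $\tilde\varphi$. We have

$$\|V(\varphi(v),1)\|\le Q,\qquad \|p-V(\varphi(v),1)\|\le Q^{-39},\qquad \|X\|\le Q^3 .$$

The error is therefore at most

$$2Q^{1/2}\big(Q^3Q^{-39}+Q^{-22}Q\big)+\sqrt N\,Q^{-40}\le Q^{-20}<1/200 .$$

By induction, every evaluation is accurate enough.

**Transfer.** Let $t<t'\le t+\tau$, and let $X$ be a $Q_\tau$-approximation of $K^t$. By Theorem 2, $g=(d^t/d^{t'})^2$ lies in $[1/Q_\tau,Q_\tau]^N$. Move from $e$ to $g$, either by $N$ rounded updates or by one exact evaluation of $\Phi_{\Gamma(e,g)}(X)$. Then multiply by the matrices $U$ and $V$ of (2.2), which have norm at most $Q_\tau^{1/2}$.

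By Theorem 3, the result is within $Q_\tau^{-21}$ of $K^{t'}$. For any positive integer $\tau'\le\tau/2$, rounding its entries gives a $Q_{\tau'}$-approximation of $K^{t'}$, because

$$Q_\tau^{-21}+(N+1)Q_{\tau'}^{-80}\le Q_{\tau'}^{-40}. \tag{3.3}$$

**Initialization.** Let $Q=Q_{2T}$. Then $\|A\|\le Q^{1/8}$ and $\|b\|\le Q^{1/4}$. The truncated series

$$W=\sum_{k=0}^{47}(-A)^kQ^{-k-1}$$

is within $2Q^{-43}$ of $(A+QI)^{-1}$. Substitute $W$ for that inverse in (2.1) and round. This gives a $Q$-approximation of $K_{e,1}(Qe)$. Then $N$ rounded updates, from $Qe$ to $e$, give a matrix within $Q^{-22}$ of $K^0$. By (3.3), rounding this matrix gives a $Q_\tau$-approximation of $K^0$ for every $\tau\le T$.

We can now state the algorithm. Let $\bar N$ be the least power of two with $\bar N\ge N$. The set of *levels* is

$$\mathcal T=\{\tau\in\{1,2,4,\dots,T\}:\ \tau\le\bar N\ \text{ or }\ \tau\ge T/\bar N\}.$$

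It has $O(\log N)$ elements. For a level $\tau<T$, let $\tau^+$ be the next larger level. Then $\tau^+=2\tau$, with one possible exception: $\tau=\bar N$ and $\tau^+=T/\bar N>2\bar N$. For each level we store a matrix $Z_\tau$ together with its frame.

**Algorithm 2.**

*Step 0:* For every level $\tau$, initialize $Z_\tau$ as a $Q_\tau$-approximation of $K^0$. Set $t=0$.

*Step 1:* Execute stage $t$, starting from a copy $X$ of $Z_1$. Increase $t$ by one. If $t=T$, go to Step 3.

*Step 2:* Let $\tau$ be the largest level dividing $t$. Transfer a copy of $Z_{\tau^+}$ to the frame $(d^t,s_t)$, using rounded updates if $\tau^+=2\tau$ and exact evaluation otherwise. Round the result to obtain a new $Z_{\tau'}$ for every level $\tau'\le\tau$. Go to Step 1.

*Step 3:* Using the current $X$, compute $v$ as in Lemma 2 in the frame $(d^T,s_T)$. Let $u$ be $\varphi(v)$ rounded to multiples of $Q_1^{-40}$. Transfer $Z_T$ to this frame by rounded updates, and call the result $Z$. Let $\tilde\xi$ be the first $N$ coordinates of $Z(u,1)$. Return $x=s_Td^T\tilde\xi$ and $y=Ax+b$.

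**Theorem 4.** *Let $A$ be positive semi-definite and satisfy (3.1), with $N\ge2$ and $B\ge\ell$, and let $b=e-Ae$. Algorithm 2 returns $x>0$ and $y=Ax+b>0$ with $x^\top y\le2^{-B}$. It can be implemented with $O(N^2B\log N)$ arithmetic operations on integers of $O(N+B)$ bits.*

**Proof of the first assertion.** We claim that at the start of stage $t$, each $Z_\tau$ is a $Q_\tau$-approximation of $K^{\tau\lfloor t/\tau\rfloor}$. This holds for $t=0$. In Step 2, the levels dividing $t$ are exactly those up to $\tau$, and $Z_{\tau^+}$ belongs to a frame fewer than $\tau^+$ stages back. So the transfer procedure applies, and (3.3) restores the claim. In particular, all stages are executed correctly.

Consider Step 3 and write $s=s_T$. Lemma 2 gives $\|u-(r+1/r)\|\le1/5$. The frame is centered, so by (2.3) all coordinates of $\xi(u)$ and $\eta(u)$ lie in $[2/15,16/5]$.

The error of $Z$ is at most $Q_T^{-21}=s^{84}$, and $\|(u,1)\|\le1/s$. Thus $\|\tilde\xi-\xi(u)\|\le s^{83}$. Theorem 2 and (3.1) give $\|\hat A\|\le s^{-5}$, so $\tilde\eta=\hat A\tilde\xi+\hat b$ is within $s^{78}$ of $\eta(u)$. All coordinates of $\tilde\xi$ and $\tilde\eta$ therefore lie in $(0,4)$. Hence $x,y>0$ and

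$$x^\top y=s^2\,\tilde\xi^\top\tilde\eta\le16Ns^2\le s\le2^{-B}.\qquad\square$$

The second assertion is proved in Section 5.

## 4. Proof of Theorem 3

Let $g\in\mathcal G$. Since $w^\top(\hat A+G)w\ge\|w\|^2/Q$ for all $w$, we have $\|(\hat A+G)^{-1}\|\le Q$. The center satisfies $\hat b=1/r-\hat Ar$, and so

$$-(\hat A+G)^{-1}\hat b=r-(\hat A+G)^{-1}(Gr+1/r).$$

The frame is centered, so this vector has norm at most $9\sqrt NQ^2$. Thus $\|K(g)\|\le11\sqrt NQ^2\le Q^3/2$, which is (a).

The other two parts rest on the following lemma.

**Lemma 3.** *Let $g,g'\in\mathcal G$ and $\Gamma=\Gamma(g,g')$. If $X$ and $X'$ are within $Q^{-6}$ of $K(g)$, then $I+X\Gamma$ and $I+X'\Gamma$ are invertible, and*

$$\|(I+X\Gamma)^{-1}\|\le2Q^4,\qquad \|\Phi_\Gamma(X)-\Phi_\Gamma(X')\|\le4Q^8\|X-X'\| .$$

**Proof.** From $K(g')^{-1}=K(g)^{-1}+\Gamma$ we get

$$(I+K(g)\Gamma)^{-1}=I-K(g')\Gamma,\qquad (I+\Gamma K(g))^{-1}=I-\Gamma K(g').$$

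Since $\|\Gamma\|\le Q$, part (a) bounds both norms by $Q^4$. Replacing $K(g)$ by $X$ or $X'$ perturbs the matrices being inverted by at most $Q^{-5}$. The perturbed inverses therefore exist and have norm at most $2Q^4$. Finally, $\Phi_\Gamma(X')=X'(I+\Gamma X')^{-1}$, which gives

$$\Phi_\Gamma(X)-\Phi_\Gamma(X')=(I+X\Gamma)^{-1}(X-X')(I+\Gamma X')^{-1}.\qquad\square$$

Taking $X=X_0$ and $X'=K(g^0)$ proves (b).

Applying Lemma 3 separately to each update would lose a factor $4Q^8$ each time. To prove (c), we instead propagate each rounding error to the end in one step. We use the identity

$$\Phi_{\Gamma'}(\Phi_\Gamma(X))=\Phi_{\Gamma+\Gamma'}(X), \tag{4.1}$$

valid whenever $\Phi_\Gamma(X)$ and $\Phi_{\Gamma+\Gamma'}(X)$ are defined. It follows from

$$I+\Phi_\Gamma(X)\Gamma'=(I+X\Gamma)^{-1}\big(I+X(\Gamma+\Gamma')\big).$$

Write $\Phi_{k,j}=\Phi_{\Gamma(g^k,g^j)}$, and argue by induction on $j$. The case $j=0$ is given. Suppose that $\|X_k-K(g^k)\|\le Q^{-22}$ for all $k<j$.

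By Lemma 3, $Y_k=\Phi_{k-1,k}(X_{k-1})$ is defined for $1\le k\le j$. In the notation of (3.2), the number $1/(1+\gamma X_{ii})$ is the $(i,i)$ entry of $(I+X\Gamma)^{-1}$. Its absolute value is thus at most $2Q^4$. Since $\|X_{k-1}\|\le Q^3$ and $|\gamma|\le Q$, we obtain $\|h\|\le Q^3$ and $\|f\|\le2Q^8$. Consequently,

$$\|X_k-Y_k\|\le\|f-\tilde f\|\,\|h\|+\|\tilde f\|\,\|h-\tilde h\|\le\sqrt{N+1}\,Q^{-40}(Q^3+2Q^8+1)\le Q^{-31}.$$

With $Y_0=K(g^0)$, the bound $\|X_k-Y_k\|\le Q^{-31}$ also holds for $k=0$. For $k<j$, both $X_k$ and $Y_k$ are then within $Q^{-6}$ of $K(g^k)$.

By (4.1), $\Phi_{k,j}(Y_k)=\Phi_{k-1,j}(X_{k-1})$ for $k\ge1$. Also $\Phi_{0,j}(Y_0)=K(g^j)$, and $\Phi_{j,j}$ is the identity map. Hence

$$X_j-K(g^j)=\sum_{k=0}^{j}\big[\Phi_{k,j}(X_k)-\Phi_{k,j}(Y_k)\big].$$

Lemma 3 bounds each term with $k<j$ by $4Q^8Q^{-31}$, and the last term has norm at most $Q^{-31}$. As $j+1\le Q/4$, the sum has norm at most $Q^{-22}$. This proves (c). □

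## 5. Counting the arithmetic operations

We first tabulate the powers of two with exponents up to a sufficiently large multiple of $N+B$. This takes $O(N+B)$ operations. The coordinates of $d$ are stored by their exponents.

Rounding is done by binary long division. If $\alpha$ and $\beta>0$ are integers with $|\alpha/\beta|<2^k$, then $\lfloor\alpha/\beta\rfloor$ is found in $O(k)$ operations by comparing the running remainder with $2^j\beta$ for $j=k-1,\dots,0$. The count does not depend on the lengths of $\alpha$ and $\beta$. So rounding a rational number of magnitude $Q^{O(1)}$ to a multiple of $Q^{-40}$ or $Q^{-80}$ costs $O(\log Q)$ operations. Bisection rounds the square roots in $\varphi$ at the same cost.

**Lemma 4.** *Let $w\ge1$ be an integer. An integer matrix $X$ of order $\nu$ can be stored, in $O(\nu^2)$ operations, so that each of the following takes $O(\nu w)$ operations:*

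(a) *reading a row or a column;*

(b) *replacing $X$ by $X-fh^\top$ for given integer vectors $f,h$;*

(c) *computing $Xp$ for a given integer vector $p$.*

*Here all entries of the stored matrices and of $f$, $h$, $p$ and $Xp$ are assumed to be less than $2^w$ in absolute value. All integers used have $O(\nu+w)$ bits.*

**Proof.** Let $k=\lceil\nu/w\rceil$. Cut a vector of length $\nu$ into at most $w$ blocks of $k$ entries, padding the last with zeros. Encode a block $(c_0,\dots,c_{k-1})$ by the integer

$$\sum_{j=0}^{k-1}c_j2^{(w+1)j}.$$

This encoding is linear, costs $O(\nu)$ operations per vector, and produces integers of $O(\nu+w)$ bits.

To decode a block with all $|c_j|<2^w$, add $\sum_j2^w2^{(w+1)j}$. The digits of the result in base $2^{w+1}$ are $c_j+2^w$. Its $k(w+1)$ bits are found one at a time by comparison and subtraction. Decoding a whole vector thus costs $O(\nu w)$ operations.

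Store the encodings of all rows and all columns of $X$. Part (a) is one decoding. For (b), encode $f$ and $h$. Subtract $f_i$ times the encoding of $h$ from row $i$, and $h_i$ times the encoding of $f$ from column $i$, for every $i$. Each row or column takes $O(w)$ operations. For (c), form the linear combination of the encoded columns with coefficients $p_i$, and decode it. □

We apply Lemma 4 to $Q^{80}X$, with $\nu=N+1$ and $w=130\log Q$. The vectors $\tilde f$, $\tilde h$ and $p$ are multiplied by $Q^{40}$. The bounds in Theorem 3 show that all entries are less than $2^w$. A rounded update reads one row and one column, rounds $O(N)$ numbers, and applies (b). It therefore costs

$$O(N\log Q)\ \text{ operations on integers of }O(N+\log Q)\text{ bits}. \tag{5.1}$$

Similarly, an evaluation of $\Theta$ costs $O(N\ell)$ operations. We now count the steps of Algorithm 2.

*Step 1.* A stage stores one matrix, makes at most $4N\ell$ rounded updates with $Q=Q_1$, and evaluates $\Theta$ exactly $20\ell^2m$ times. Its cost is

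$$O(N^2+N^2\ell^2+N^{3/2}\ell^3)=O(N^2\ell^2).$$

The $T$ stages together cost $O(N^2B\ell)$.

*Step 2.* A given level $\tau$ is selected at most $T/\tau$ times. The entries of $K^t$ are at most $Q_1^3$ in absolute value, by Theorem 3(a). So rounding the result of a transfer to all levels $\tau'\le\tau$ costs

$$\sum_{\tau'\le\tau}O(N^2\ell\tau')=O(N^2\ell\tau).$$

If $\tau^+=2\tau$, then by (5.1) the transfer also costs $O(N^2\ell\tau)$, including the final decoding. The total for such a level is $O(N^2\ell T)=O(N^2B)$.

In the exceptional case, $\tau=\bar N$ and $Q=Q_{T/\bar N}$, so $\log Q=O(B/N)$. The matrices $Q^{81}(I+X\Gamma)$ and $Q^{81}X$ have integer entries of $O(\log Q)$ bits. Fraction-free Gaussian elimination [1] computes $\Phi_\Gamma(X)$ exactly in $O(N^3)$ operations on integers of $O(N\log Q)=O(B)$ bits. Since $N^3\le N^2\tau$, this level also costs $O(N^2B)$ in total.

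There are $O(\log N)$ levels, so Step 2 costs $O(N^2B\log N)$ over the whole run.

*Steps 0 and 3.* The powers of $2^BA$ needed for $W$ require a constant number of products of integer matrices with $O(B)$-bit entries. By Lemma 4(c), each costs $O(N^2B)$. The remaining work consists of $O(N)$ rounded updates with $\log Q=O(B)$, the associated decoding and rounding, $20\ell$ evaluations of $\Theta$, and two matrix–vector products. This also costs $O(N^2B)$.

The total is $O(N^2B\log N)$, and every integer has $O(N+B)$ bits. This completes the proof of Theorem 4. □

**Remark.** The encoding of Lemma 4 saves no bit operations. To count those, omit the encoding, take every power of two up to $T$ as a level, and use fast integer multiplication and division. A rounded update then costs $N^2\log Q$ bit operations up to logarithmic factors. The same summation gives $N^3B\,(\log(NB))^{O(1)}$ bit operations for Algorithm 2.

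## 6. An artificial problem with a known center

We return to (1.1). Computing $\Lambda$ from (1.2) takes $O(n^2+\Lambda)$ operations. Put

$$\varepsilon=2^{-7\Lambda}.$$

The matrix $M+\varepsilon I$ is positive definite, so the LCP with data $(M+\varepsilon I,q)$ has a unique solution [4]. Let $x^\varepsilon$ be its $x$-part. From $\varepsilon\|x^\varepsilon\|^2\le-q^\top x^\varepsilon$ and $\|q\|\le H\le2^\Lambda$, we get $\|x^\varepsilon\|\le2^{8\Lambda}$. Define

$$\bar M=2^{-2\Lambda}(M+\varepsilon I),\qquad \bar q=2^{-10\Lambda}q,\qquad \bar x=2^{-8\Lambda}x^\varepsilon .$$

Then $\bar x$ solves the LCP with data $(\bar M,\bar q)$, and $0\le\bar x\le e$.

We add one artificial variable, as in [10, Section 6]. In the manner of [22], we choose its column so that the starting point is an exact center. Let $N=n+1$ and

$$a=e-\bar Me-\bar q,\qquad A=\begin{bmatrix}\bar M&a\\-a^\top&0\end{bmatrix},\qquad b=\begin{bmatrix}\bar q\\1+a^\top e\end{bmatrix}.$$

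Then $b=e-Ae$, and for $w'\in R^n$ and $w=(w',w_N)$,

$$w^\top Aw\ge2^{-9\Lambda}\|w'\|^2. \tag{6.1}$$

The absolute values in each row of $[\bar M\ \ \bar q]$ sum to at most $2^{-2\Lambda}H\le1/4$. Hence $3/4\le a_i\le5/4$ and $\|A\|\le2N$. The entries of $A$ are multiples of $2^{-10\Lambda}$. So the hypotheses of Theorem 4 hold with $B=33\Lambda$.

**Lemma 5.** *Let $(x,y)$ be the output of Algorithm 2 for this problem, and let $x'$ consist of the first $n$ coordinates of $x$. Then $\hat x=2^{8\Lambda}x'$ satisfies $\|\hat x-x^\varepsilon\|\le2^{-4\Lambda}$.*

**Proof.** Let $x^\circ=(\bar x,0)$ and

$$y^\circ=Ax^\circ+b=\big(\bar M\bar x+\bar q,\ 1+a^\top(e-\bar x)\big).$$

Both vectors are nonnegative, and $(x^\circ)^\top y^\circ=0$. By (6.1) and Theorem 4,

$$2^{-9\Lambda}\|x'-\bar x\|^2\le(x-x^\circ)^\top(y-y^\circ)\le x^\top y\le2^{-33\Lambda}.$$

Thus $\|x'-\bar x\|\le2^{-12\Lambda}$. Multiplying by $2^{8\Lambda}$ gives the claim. □

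**Proof of Theorem 1.** We have $N=n+1=O(\Lambda)$. By Theorem 4, computing $\hat x$ takes $O(n^2\Lambda\log n)$ operations on integers of $O(\Lambda)$ bits. Given $\hat x$, the procedure in the Appendix finds an exact solution of (1.1), or decides that there is none, in $O(n\Lambda+n^2)$ further operations on such integers. Under (iv), $\Lambda\le L$. □

## 7. Conclusions

A positive semi-definite LCP with integer data can be solved exactly and deterministically in $O(n^2L\log n)$ arithmetic operations on integers of $O(L)$ bits. As in [10], the path is traced with $O(nL)$ rank-one updates. Theorem 3 allows their average precision to be kept low, and Lemma 4 then reduces their cost to nearly linear in $n$ on average. We do not know whether the exponent 2 can be lowered in this model. Our algorithm decodes a full matrix at every stage, so that would require a different method.

## Appendix. Recovery of an exact solution

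We combine the standard limit of the regularized solutions [4] with continued fractions.

**Lemma A.** *If (1.1) is solvable, then there are a solution $(x^*,y^*)$ and an integer $1\le\delta\le2^\Lambda$ such that $\delta x^*$ is integral and $|x_i^\varepsilon-x_i^*|\le2^{-4\Lambda}$ for all $i$.*

**Proof.** Let $S$ be the support of $x^\varepsilon$. For $t>0$, let $(x[t],y[t])$ be the solution of

$$y=(M+tI)x+q,\qquad y_i=0\ \ (i\in S),\qquad x_i=0\ \ (i\notin S).$$

Then $x[\varepsilon]=x^\varepsilon$. Put $R(t)=\det(M_{SS}+tI)$, with $R=1$ if $S$ is empty. This determinant is positive for $t>0$.

By Cramer's rule and the Schur determinant formula, every coordinate of $x[t]$ and $y[t]$ has the form $P(t)/R(t)$. Here $P$ is zero or, up to sign, a minor of $[M+tI\ \ q]$. All these polynomials, including $R$, have integer coefficients whose absolute values sum to at most $H$.

If such a polynomial $P$ has lowest nonzero term $ct^k$, then

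$$|P(t)t^{-k}-c|\le Ht<1\qquad(0<t\le\varepsilon).$$

So $P$ has constant sign on $(0,\varepsilon]$. Therefore $(x[t],y[t])$ is nonnegative, and solves the LCP with data $(M+tI,q)$, throughout this interval.

Let $(x^\circ,y^\circ)$ be any solution of (1.1). Then

$$0\ge(x[t]-x^\circ)^\top(y[t]-y^\circ)\ge t\,x[t]^\top(x[t]-x^\circ),$$

and so $\|x[t]\|\le\|x^\circ\|$.

Let $\delta t^k$ be the lowest nonzero term of $R$. Then $1\le\delta\le H$. Since $x[t]$ is bounded, the numerator of each $x_i[t]$ is divisible by $t^k$. Let $\alpha_i$ be its coefficient of $t^k$. As $t\downarrow0$, the vector $x[t]$ tends to $x^*=\alpha/\delta$, which solves (1.1) by continuity.

Finally, $x_i^\varepsilon=(\alpha_i+\theta_i)/(\delta+\theta)$ with $|\theta_i|,|\theta|\le H\varepsilon\le1/2$. Hence

$$|x_i^\varepsilon-x_i^*|=\frac{|\theta_i\delta-\alpha_i\theta|}{\delta(\delta+\theta)}\le4H^2\varepsilon\le2^{-4\Lambda}.\qquad\square$$

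Suppose that (1.1) is solvable. Lemmas 5 and A give

$$|\hat x_i-x_i^*|\le2^{1-4\Lambda}<2^{-2\Lambda-1}.$$

Distinct fractions with denominators at most $2^\Lambda$ differ by at least $2^{-2\Lambda}$. So $x_i^*$ is the only such fraction at distance less than $2^{-2\Lambda-1}$ from $\hat x_i$. By Legendre's theorem, a reduced fraction $\alpha/\beta$ with $|\hat x_i-\alpha/\beta|<1/(2\beta^2)$ is a convergent of the continued fraction of $\hat x_i$ (see [19, Chapter 6]). Thus $x_i^*$ is one of the convergents.

The procedure is now as follows, whether or not (1.1) is solvable.

1. For each $i$, find a convergent of $\hat x_i$ with denominator at most $2^\Lambda$ and distance less than $2^{-2\Lambda-1}$ from $\hat x_i$.
2. Build the least common multiple of these denominators one at a time, stopping if it exceeds $2^\Lambda$.
3. Over this common denominator, test whether the resulting vector $x$ and $y=Mx+q$ satisfy (1.1).

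If all three steps succeed, we return the verified solution. If any step fails, (1.1) has no solution, since otherwise the steps would produce $x^*$.

On integers of $O(\Lambda)$ bits, the Euclidean algorithm has $O(\Lambda)$ steps, and its quotients have $O(\Lambda)$ bits in total. With the long division of Section 5, it therefore takes $O(\Lambda)$ arithmetic operations. The first two steps cost $O(n\Lambda)$ operations and the third costs $O(n^2)$, all on integers of $O(\Lambda)$ bits.
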